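# Remote and Local Controllers over a Noisy Lossy Channel: A Sharp Pole Threshold for Linear Optimality in Scalar Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Gaussian plant is operated by two controllers. The local controller observes the state. The remote controller receives noisy measurements over a channel with dropout probability $p$, and returns what it receives to the local controller. Without measurement noise, linear strategies are known to be optimal. With noise, the local controller can signal through the plant, as in Witsenhausen's counterexample. For a scalar plant with pole $A$ and $pA^2<1$, we prove that a linear strategy minimizes the average quadratic cost for all positive weights and noise variances if and only if $|A|\le1$. In that case we construct the optimal strategy. For plants of any dimension, we give a sufficient condition for coupled forward and backward Riccati equations to yield the optimum over all measurable strategies. For full-state measurements, the condition holds at all sufficiently small noise levels whenever a finite cost is possible.

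## 1 Introduction

In a networked control system (NCS), measurements reach a controller through a channel that may lose or corrupt them. For a single controller with acknowledged packets, the optimal design is well understood: a Kalman filter with intermittent observations is followed by a linear feedback [6, 7].

Ouyang, Asghari and Nayyar [2] and Liang and Xu [1] considered two controllers acting on one plant. A local controller observes the state and sends it over a lossy channel to a remote controller. A reliable return channel tells the local controller what was received. The optimal strategies are linear and are given by two Riccati equations. The critical dropout probability was found in [3], and an elementary proof of finite horizon optimality was given in [4].

These results depend on a received packet revealing the state exactly. The present paper removes that assumption. The local controller still knows what the remote controller receives, but the measurement is now noisy. An example is a vehicle that is tracked imprecisely by a ground station, which transmits its readings to the vehicle. The local input then has two purposes: it regulates the state, and it shapes the state so that the remote controller can estimate it.

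This is the difficulty in Witsenhausen's counterexample [8], repeated at every step. Liang, Qi, Zhang and Xie [5] studied NCSs with asymmetric observations under the assumption that strategies are linear, and found that estimation and control are coupled. Zhu and Başar [10] also restrict the signaling controllers to be linear. Without such a restriction, Lu and Li [9] recently determined when linear strategies are optimal in the two-stage counterexample.

For the infinite horizon, the closest work is that of Park and Sahai [11]. In their scalar model there are no dropouts and no measurements are shared. They show that linear strategies are within a factor $2\cdot10^6$ of optimal for $|A|\le2.5$, and can lose an unbounded factor as $|A|\to\infty$.

The contributions of this paper are as follows.

1. For every scalar plant with $|A|\le1$, the average cost problem is solved over all measurable strategies. The solution is linear for all positive weights and noise variances and all $p<1$.
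2. For every scalar plant with $|A|>1$ and every $p<A^{-2}$, there are weights and noise variances for which a nonlinear strategy beats all linear ones, including time-varying strategies with memory.
3. In any dimension, a coupling condition on the Riccati solutions is sufficient for global optimality. It shows that the linear optimality in [1, 2] survives small measurement noise exactly. It also extends the pole threshold to plants $A=aI$ whose local actuator is matched to the disturbance, when $p=0$.

The key technique is a relative entropy inequality. It bounds the total benefit of nonlinear filtering by the energy with which the local controller departs from a linear law.

Several ingredients have earlier sources. Splitting the control into a common and a private part follows [1, 4]. Information inequalities were used to prove linear optimality by Bansal and Başar [12], and bounding relative entropy by the energy of a drift is a standard device [13]. The nonlinear strategy draws on low-rate quantization [14], on-off signaling [15], and the use of an unstable pole to amplify a message [16].

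Section 2 treats the finite horizon and Section 3 the infinite horizon. Section 4 gives an example and Section 5 concludes. The proofs are in the Appendices.

*Notation:* $A'$ is the transpose, $\|A\|$ the spectral norm and $|x|_M^2=x'Mx$. Symmetric matrices are ordered by positive semi-definiteness. $\mathcal N(m,\Sigma)$ is a Gaussian law, $\mathcal L(x|\mathcal G)$ a conditional law and $D(\cdot\|\cdot)$ relative entropy. We write $t_+=\max(t,0)$.

## 2 Finite Horizon Case

### 2.1 Problem Formulation

The plant and the channel are
$$x_{k+1}=Ax_k+B^Lu^L_k+B^Ru^R_k+\omega_k,\tag{1}$$
$$y_k=\begin{cases}Cx_k+n_k,&\eta_k=1,\\ \emptyset,&\eta_k=0.\end{cases}\tag{2}$$
Here $x_0\sim\mathcal N(\bar x_0,\bar P_0)$, $\omega_k\sim\mathcal N(0,W)$ and $n_k\sim\mathcal N(0,V)$, with $\bar P_0,W,V>0$. The variables $\eta_k$ are Bernoulli with $\Pr(\eta_k=0)=p\in[0,1)$. All these random variables are independent. Put
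$$\mathcal E_k=\sigma(\eta_0,\dots,\eta_k),\qquad \mathcal Y_k=\sigma(y_0,\dots,y_k),\qquad \mathcal F_k=\mathcal Y_k\vee\sigma(x_0,\dots,x_k).$$

A *strategy* consists of square integrable controls such that $u^L_k$ is $\mathcal F_k$-measurable and $u^R_k$ is $\mathcal Y_k$-measurable. It is *linear* if each control is affine in the observations available to it, with coefficients that may depend on $k$ and on $\eta_0,\dots,\eta_k$.

Let $u_k$ be the column with blocks $u^L_k,u^R_k$. Put $B=[B^L\ B^R]$ and $R=\mathrm{diag}(R^L,R^R)$. The cost is
$$J_N=E\Big[\sum_{k=0}^N\ell_k+|x_{N+1}|^2_{Z_{N+1}}\Big],\qquad \ell_k=|x_k|_Q^2+|u_k|_R^2,\tag{3}$$
where $Q\ge0$, $Z_{N+1}\ge0$ and $R>0$.

**Problem 1.** Minimize (3) over all strategies.

### 2.2 Optimal Controllers Design

The first equation is the usual Riccati recursion
$$Z_k=A'Z_{k+1}A+Q-K_k'\Upsilon_kK_k,\quad \Upsilon_k=B'Z_{k+1}B+R,\quad K_k=\Upsilon_k^{-1}B'Z_{k+1}A.\tag{4}$$
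It is supplemented by the forward equations
$$L_k=\eta_k\Sigma_k^-C'(C\Sigma_k^-C'+V)^{-1},\qquad \Sigma_k=(I-L_kC)\Sigma_k^-,\tag{5}$$
$$\Sigma_{k+1}^-=(A-B^LG_k)\Sigma_k(A-B^LG_k)'+W,\tag{6}$$
and the backward equations
$$\Psi_k=Z_{k+1}+E\big[(I-L_{k+1}C)'P_{k+1}(I-L_{k+1}C)\,\big|\,\mathcal E_k\big],\tag{7}$$
$$\Lambda_k=(B^L)'\Psi_kB^L+R^L,\qquad G_k=\Lambda_k^{-1}(B^L)'\Psi_kA,\tag{8}$$
$$Z_k+P_k=A'\Psi_kA+Q-G_k'\Lambda_kG_k.\tag{9}$$
A *solution* of (5)–(9) consists of $\mathcal E_k$-measurable matrices with $P_k\ge0$ and with a deterministic $\Sigma_0^->0$. Then $\Sigma_k>0$ for all $k$.

Each solution defines the linear strategy
$$u^R_k=-[0\ \ I]K_km_k,\qquad u^L_k=-[I\ \ 0]K_km_k-G_k(x_k-m_k),\tag{10}$$
$$m_k=m_k^-+L_k(y_k-Cm_k^-),\qquad m_{k+1}^-=(A-BK_k)m_k,\qquad m_0^-=\bar x_0,\tag{11}$$
where $m_k=m_k^-$ if $\eta_k=0$.

We compare it with an arbitrary strategy. For the latter, write
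$$\hat x_k=E[x_k|\mathcal Y_k],\quad \tilde x_k=x_k-\hat x_k,\quad \hat u_k=E[u_k|\mathcal Y_k],\quad \tilde u^L_k=u_k^L-E[u_k^L|\mathcal Y_k].$$
Its departures from the linear law are
$$\zeta_k=\hat u_k+K_k\hat x_k,\qquad \xi_k=\tilde u^L_k+G_k\tilde x_k.$$
Define
$$\begin{aligned}s_{k+1}&=x_{k+1}-E[x_{k+1}|\mathcal Y_k]=(A-B^LG_k)\tilde x_k+B^L\xi_k+\omega_k,\\ r_{k+1}&=(I-L_{k+1}C)s_{k+1}-L_{k+1}n_{k+1},\\ d_{k+1}&=E[r_{k+1}|\mathcal Y_{k+1}].\end{aligned}\tag{12}$$
Thus $r_{k+1}$ is the error left by a linear measurement update, and $d_{k+1}$ is the further correction made by the exact filter. Since $x_{k+1}-r_{k+1}$ is $\mathcal Y_{k+1}$-measurable, we have $\tilde x_{k+1}=r_{k+1}-d_{k+1}$. Moreover $d_{k+1}=0$ when $\eta_{k+1}=0$. Finally, put
$$\mathcal V_k=E\big[|x_k|^2_{Z_k}+|\tilde x_k|^2_{P_k}\big],\qquad \gamma_k=E\,\mathrm{Tr}\big(\Psi_kW+P_{k+1}L_{k+1}VL_{k+1}'\big).$$

**Lemma 1.**

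(a) *Equations (5)–(9) have a solution with $\Sigma_0^-=\bar P_0$ and $P_{N+1}=0$.*

(b) *For any solution, whatever its boundary values, and any strategy,*
$$E\ell_k+\mathcal V_{k+1}-\mathcal V_k=\gamma_k+E|\zeta_k|^2_{\Upsilon_k}+E|\xi_k|^2_{\Lambda_k}-E|d_{k+1}|^2_{P_{k+1}}.\tag{13}$$

(c) *Under (10)–(11), $E\ell_k+\mathcal V^0_{k+1}-\mathcal V^0_k=\gamma_k$, where $\mathcal V^0_k=E[|x_k|^2_{Z_k}+|x_k-m_k|^2_{P_k}]$.*

*Proof.* See Appendix A.

The last term of (13) is the only way in which a nonlinear strategy can gain. To bound it, let
$$\delta_k=E\,D\big(\mathcal L(\tilde x_k|\mathcal Y_k)\,\big\|\,\mathcal N(0,\Sigma_k)\big).$$
The number $\delta_0$ is finite and does not depend on the strategy. It is zero if $\Sigma_0^-=\bar P_0$.

**Lemma 2.** *For any solution and any strategy,*
$$2\delta_{k+1}+E|d_{k+1}|^2_{\Sigma_{k+1}^{-1}}\le 2\delta_k+E|B^L\xi_k|^2_{W^{-1}}.\tag{14}$$

*Proof.* See Appendix B.

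**Theorem 1.** *Take a solution as in Lemma 1(a). Suppose that, for some constant $\kappa>0$ and all $k$, almost surely*
$$\eta_{k+1}P_{k+1}\le\kappa\Sigma_{k+1}^{-1},\qquad \kappa(B^L)'W^{-1}B^L\le\Lambda_k.\tag{15}$$
*Then (10)–(11) solves Problem 1, and the optimal cost is*
$$J_N^*=E|x_0|^2_{Z_0}+E\,\mathrm{Tr}(P_0\Sigma_0)+\sum_{k=0}^N\gamma_k.\tag{16}$$

*Proof.* See Appendix C.

**Remark 1.** The model of [1] is the limiting case $C=I$, $V=0$. There $L_k=\eta_kI$, and with $X_k=Z_k+P_k$ equation (7) reads $\Psi_k=(1-p)Z_{k+1}+pX_{k+1}$. Hence (4) and (9) become the two Riccati equations of [1]. In that case $d_k\equiv0$, so Lemma 2 is not needed.

## 3 Infinite Horizon Case

### 3.1 Problem Formulation

**Assumption 1.** $Q>0$, $R>0$ and $(A,B)$ is stabilizable.

**Problem 2.** Minimize, over all strategies,
$$J=\limsup_{N\to\infty}\frac1N\sum_{k=0}^NE\ell_k.\tag{17}$$

Under Assumption 1, equation (4) has a unique positive definite constant solution $Z$, and $Z\ge Q$. In this section $Z_k\equiv Z$, and (5)–(9) are imposed for all $k\ge0$. There is no terminal condition, and $\Sigma_0^-$ need not equal $\bar P_0$.

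### 3.2 Solution to Problem 2

**Theorem 2.** *Under Assumption 1, suppose that (5)–(9) have a solution which satisfies (15) and has $P_k$ uniformly bounded. Then (10)–(11) solves Problem 2, and*
$$J^*=\limsup_{N\to\infty}\frac1N\sum_{k=0}^N\gamma_k.\tag{18}$$

*Proof.* See Appendix C.

Now let the plant be scalar, with $B^L,B^R,C\ne0$. After rescaling the inputs and the measurement, we may take $B^L=B^R=C=1$. For a function $H:[0,\infty)\to[0,\infty)$, define
$$c(s)=\frac{R^L}{R^L+Z+H(s)},\quad \phi(s)=A^2c(s)^2s+W,\quad P(s)=Q-Z+A^2R^L(1-c(s)).\tag{19}$$
Consider the equation
$$H(s)=p\,P(\phi(s))+(1-p)\Big(\frac V{\phi(s)+V}\Big)^2P\Big(\frac{\phi(s)V}{\phi(s)+V}\Big).\tag{20}$$
The following is the main result.

**Theorem 3.** *Let the plant be scalar with $B^L=B^R=C=1$, and let $pA^2<1$.*

(i) *Suppose $|A|\le1$, and let $Q,R^L,R^R,W,V>0$ be arbitrary. The iteration of (20) from $H=0$ converges pointwise to a solution $H$. The linear strategy (10)–(11), with (5)–(6) started from $\Sigma_0^-=W$ and with*
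$$G_k=A\big(1-c(\Sigma_k)\big),$$
*solves Problem 2. Its cost is (18), with $\Psi_k=Z+H(\Sigma_k)$ and $P_k=P(\Sigma_k)$.*

(ii) *Suppose $|A|>1$. There are $Q,R^L,R^R,W,V>0$ for which the cost of some nonlinear strategy is strictly below the infimum of (17) over all linear strategies.*

*Proof.* See Appendices D and E.

**Remark 2.** The condition $pA^2<1$ is automatic in (i). In (ii), it is the range in which the remote controller could stabilize the plant alone.

The strategy in (ii) works as follows. The local controller normally suppresses the estimation error itself. When the error is exceptionally large, it leaves a part of fixed size uncorrected. The pole amplifies this part until the remote controller detects it. Detecting a pulse of known shape is cheaper than estimating a Gaussian error. The proved improvement is small, of order $1/\ln V$, and this strategy is not claimed to be optimal.

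The last theorem concerns plants of any dimension.

**Theorem 4.** *Let Assumption 1 hold.*

(a) *Let $C=I$. If $(\sqrt p\,A,B^L)$ is not stabilizable, every strategy has infinite cost. If it is stabilizable, there is $v_0>0$ such that, for all $0<V\le v_0I$, a strategy of the form (10)–(11) solves Problem 2 and has finite cost.*

(b) *Let $p=0$ and $A=aI$, and let $B^L(R^L)^{-1}(B^L)'$ be a positive multiple of $W$. If $|a|\le1$, a time-invariant linear strategy solves Problem 2, for arbitrary $Q,B^R,R^R,C,V$. If $|a|>1$, then in every dimension there are data of this form for which some nonlinear strategy is strictly better than the infimum over linear ones.*

*Proof.* See Appendix F.

The stabilizability condition in (a) is the one found in [3] for exact packets. The new assertion is that linear strategies remain exactly optimal for small $V>0$.

## 4 Numerical Example

Take the vehicle model of [1], with $A=B^L=B^R=W=1$, $Q=0.01$ and $R^L=R^R=5$. Its pole lies on the boundary in Theorem 3. A linear strategy is therefore optimal for every measurement variance and every $p<1$.

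Here $Z\approx0.1632$, and both entries of $K$ are approximately $0.0306$. For $p=0$ and $V=100$, equations (5)–(9) have the constant solution
$$\Sigma\approx6.921,\quad L\approx0.0692,\quad \Psi\approx0.1852,\quad P\approx0.0254,\quad G\approx0.0357.$$
Since $P\Sigma\approx0.18$, condition (15) holds with $\kappa=5$. The minimum over all strategies is
$$J^*=\Psi W+PL^2V\approx0.1973.$$
For comparison, the cost is $0.1632$ with exact measurements and $0.2287$ with the local controller acting alone.

## 5 Conclusion

Measurement noise turns the remote and local control problem into a signaling problem. For scalar plants with $|A|\le1$, its average cost version still has a linear optimal solution at every noise level and dropout probability. For every $|A|>1$ and $p<A^{-2}$, linear optimality fails for some weights and noise variances. In any dimension, condition (15) certifies global optimality. The exact region of linear optimality for a fixed unstable plant, and the optimal strategy outside that region, are not determined here.

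## Appendix A. Proof of Lemma 1

By (4), (8) and (9), all vectors $x,u,v$ satisfy
$$|x|_Q^2+|u|_R^2+|Ax+Bu|^2_{Z_{k+1}}=|x|^2_{Z_k}+|u+K_kx|^2_{\Upsilon_k},\tag{A.1}$$
$$|x|_Q^2+|v|_{R^L}^2+|Ax+B^Lv|^2_{\Psi_k}=|x|^2_{Z_k+P_k}+|v+G_kx|^2_{\Lambda_k}.\tag{A.2}$$
Comparing the minima over $u$ and $v$ shows that $P_{k+1}\ge0$ implies $P_k\ge0$, whatever the gain $L_{k+1}$ in (7).

*Part (b).* Orthogonality of conditional expectations gives
$$E|x_{k+1}|^2_{Z_{k+1}}=E|A\hat x_k+B\hat u_k|^2_{Z_{k+1}}+E|s_{k+1}|^2_{Z_{k+1}},$$
$$E|\tilde x_{k+1}|^2_{P_{k+1}}=E|r_{k+1}|^2_{P_{k+1}}-E|d_{k+1}|^2_{P_{k+1}}.$$
We have $s_{k+1}=A\tilde x_k+B^L\tilde u^L_k+\omega_k$. The variables $\omega_k,n_{k+1},\eta_{k+1}$ are independent of each other and of $\mathcal F_k$. By (7),
$$\mathcal V_{k+1}=E|A\hat x_k+B\hat u_k|^2_{Z_{k+1}}+E|A\tilde x_k+B^L\tilde u^L_k|^2_{\Psi_k}+\gamma_k-E|d_{k+1}|^2_{P_{k+1}}.$$
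Add
$$E\ell_k=E\big[|\hat x_k|_Q^2+|\hat u_k|_R^2+|\tilde x_k|_Q^2+|\tilde u_k^L|^2_{R^L}\big].$$
Applying (A.1) to $(\hat x_k,\hat u_k)$ and (A.2) to $(\tilde x_k,\tilde u_k^L)$ yields (13).

*Part (c).* Take any $\mathcal E_k$-measurable gains $\bar G_k,L_k$, with $L_k=0$ when $\eta_k=0$. Use them in (10)–(11). The error $e_k=x_k-m_k$ obeys
$$e_{k+1}=(I-L_{k+1}C)\big((A-B^L\bar G_k)e_k+\omega_k\big)-L_{k+1}n_{k+1}.$$
Also $u_k+K_kx_k=\bar u_k+K_ke_k$, where $\bar u_k$ has blocks $-\bar G_ke_k$ and $0$. Applying (A.1) first to $(x_k,u_k)$ and then to $(e_k,\bar u_k)$ gives
$$\begin{aligned}E\big[\ell_k+|x_{k+1}|^2_{Z_{k+1}}-|x_k|^2_{Z_k}\big]={}&E\big[|e_k|^2_{Q-Z_k}+|\bar G_ke_k|^2_{R^L}+|(A-B^L\bar G_k)e_k|^2_{Z_{k+1}}\big]\\&+\mathrm{Tr}(Z_{k+1}W).\end{aligned}$$
Let $P_k,G_k$ satisfy (7)–(9) for the given $L$. Add $E|e_{k+1}|^2_{P_{k+1}}-E|e_k|^2_{P_k}$ and use (A.2). This gives
$$E\ell_k+\mathcal V^0_{k+1}-\mathcal V^0_k=\gamma_k+E|(\bar G_k-G_k)e_k|^2_{\Lambda_k}.\tag{A.3}$$
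The choice $\bar G=G$ proves (c).

*Part (a).* There are finitely many channel histories of positive probability, so $(\bar G,L)$ ranges over a finite-dimensional space. By (A.1), $J_N$ equals a constant plus
$$\sum_{k=0}^NE|\bar u_k+K_ke_k|^2_{\Upsilon_k}.$$
For fixed $\bar G$, use the Kalman gains given by (5)–(6), with $\bar G$ in place of $G$ and $\Sigma_0^-=\bar P_0$. They minimize every $E[e_ke_k'|\mathcal E_k]$, and hence minimize $J_N$.

The resulting covariances have a positive definite lower bound independent of $\bar G$. Indeed, $\Sigma_0$ does not depend on $\bar G$, and $\Sigma_k^{-1}\le W^{-1}+C'V^{-1}C$ for $k\ge1$. The resulting cost is therefore continuous and coercive in $\bar G$. Let $\bar G$ minimize it, and let $L$ be the corresponding Kalman gains.

Compute $P,G$ from this $L$, with $P_{N+1}=0$. By (A.3), the cost exceeds that of $(G,L)$ by
$$\sum_kE|(\bar G_k-G_k)e_k|^2_{\Lambda_k}.$$
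This sum must vanish. Since $\Sigma_k>0$, we obtain $\bar G=G$, and (5)–(9) hold. ∎

## Appendix B. Proof of Lemma 2

Condition on $\mathcal G=\mathcal Y_k\vee\sigma(\eta_{k+1})$. Let $\mu$ be the conditional law of
$$\big(\tilde x_k,\ \omega_k+B^L\xi_k,\ n_{k+1}\big),$$
and let $\mu^0=\mathcal N(0,\Sigma_k)\otimes\mathcal N(0,W)\otimes\mathcal N(0,V)$.

The first component has law $\mathcal L(\tilde x_k|\mathcal Y_k)$. Given the first, the second is a mixture of the laws $\mathcal N(B^L\xi_k,W)$, because $\omega_k$ is independent of $\mathcal F_k\vee\sigma(\eta_{k+1})$. The third is independent of both. The chain rule and the convexity of relative entropy give
$$E\,D(\mu\|\mu^0)\le\delta_k+\tfrac12E|B^L\xi_k|^2_{W^{-1}}.\tag{B.1}$$

Let $\nu=\eta_{k+1}(Cs_{k+1}+n_{k+1})$, so that $\mathcal Y_{k+1}=\mathcal G\vee\sigma(\nu)$. By (12), the pair $(\nu,r_{k+1})$ is a linear function of the triple above, with $\mathcal G$-measurable coefficients.

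Under $\mu^0$, equation (6) shows that $s_{k+1}$ has law $\mathcal N(0,\Sigma^-_{k+1})$. By (5), $r_{k+1}$ then has law $\mathcal N(0,\Sigma_{k+1})$ and is independent of $\nu$. Data processing, followed by the chain rule, gives
$$E\,D\big(\mathcal L(r_{k+1}|\mathcal Y_{k+1})\,\|\,\mathcal N(0,\Sigma_{k+1})\big)\le E\,D(\mu\|\mu^0).\tag{B.2}$$

Centering a law with mean $d$ lowers its relative entropy with respect to $\mathcal N(0,\Sigma)$ by exactly $\frac12|d|^2_{\Sigma^{-1}}$. Since $\tilde x_{k+1}=r_{k+1}-d_{k+1}$, the left side of (B.2) equals
$$\delta_{k+1}+\tfrac12E|d_{k+1}|^2_{\Sigma_{k+1}^{-1}}.$$
Together with (B.1), this proves (14). By induction, every $\delta_k$ is finite. ∎

## Appendix C. Proofs of Theorems 1 and 2

Recall that $d_{k+1}=0$ when $\eta_{k+1}=0$. Conditions (15) and Lemma 2 therefore imply
$$E|d_{k+1}|^2_{P_{k+1}}\le2\kappa(\delta_k-\delta_{k+1})+E|\xi_k|^2_{\Lambda_k}.$$
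Insert this into (13) and sum over $k$. As $\delta_{N+1}\ge0$, every strategy satisfies
$$\sum_{k=0}^NE\ell_k+\mathcal V_{N+1}\ge\mathcal V_0-2\kappa\delta_0+\sum_{k=0}^N\gamma_k.\tag{C.1}$$

*Theorem 1.* Here $\delta_0=0$ and $P_{N+1}=0$, so (C.1) says that $J_N$ is at least (16). Also $m_0=\hat x_0$, so Lemma 1(c) shows that (10)–(11) attains (16).

*Theorem 2.* By Lemma 1(c) and $\mathcal V^0_{N+1}\ge0$, the cost of (10)–(11) is at most (18).

Consider any strategy with $J<\infty$. Since $Q>0$, we have $\sum_{k\le N}E|x_k|^2=O(N)$. Fix $t>0$. For every large $N$ there is $N'\in[N,(1+t)N]$ such that $E|x_{N'+1}|^2$ is bounded independently of $N$. The same is then true of $\mathcal V_{N'+1}$, because $P_k$ is bounded.

Apply (C.1) at $N'$ and use $\gamma_k\ge0$. This gives
$$\sum_{k=0}^N\gamma_k\le\sum_{k=0}^{N'}E\ell_k+O(1).$$
Hence (18) is at most $(1+t)J$. Let $t\to0$. ∎

## Appendix D. Proof of Theorem 3(i)

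*Solution of (20).* The algebraic Riccati equation is
$$Z=Q+\frac{A^2}{1/Z+1/R^L+1/R^R}.\tag{D.1}$$
Together with $|A|\le1$, it shows that every $H\ge0$ gives
$$0\le P(s)\le R^L(1-c(s)).\tag{D.2}$$

Let $H$ be continuous and nonincreasing. Then $\phi$ is nondecreasing and $P$ is nonincreasing. So the right side of (20) is continuous and nonincreasing, with values in $[0,R^L]$.

Within this class, increasing $H$ increases $P$ and decreases $\phi$. It therefore increases the right side of (20). The iterates $H_j$ from $H_0=0$ thus increase to a nonincreasing limit $H$. The associated functions satisfy $P^{(j)}\uparrow P$ and $\phi^{(j)}\downarrow\phi$.

If $t_j\downarrow t$, then $P^{(i)}(t_j)$ is nondecreasing in both indices. Each $P^{(i)}$ is continuous, so
$$\lim_jP^{(j)}(t_j)=\sup_i\sup_jP^{(i)}(t_j)=P(t).$$
We may therefore pass to the limit in (20).

Set $\Sigma_0^-=W$ and $\Sigma^-_{k+1}=\phi(\Sigma_k)$, with $\Sigma_k$ given by (5). Put $\Psi_k=Z+H(\Sigma_k)$ and $P_k=P(\Sigma_k)$. Then (20) is (7), and (19) gives (6), (8) and (9). Moreover $P_k\le R^L$.

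*The coupling condition.* Let
$$\mathcal I=\{s\ge0:\ \phi(t)\ge t\text{ for all }t\in[0,s]\}.$$
This is an interval containing $[0,W]$. If $s\in\mathcal I$ and $s<t\le\phi(s)$, then $\phi(t)\ge\phi(s)\ge t$. Hence $\phi(\mathcal I)\subset\mathcal I$.

A measurement update can only decrease the variance. It follows that $\Sigma_k\in\mathcal I$ for every channel history. With $c=c(\Sigma_k)<1$, we obtain
$$\Sigma_k\le\phi(\Sigma_k)\le c^2\Sigma_k+W.$$
By (D.2),
$$P_k\Sigma_k\le R^L(1-c)\frac W{1-c^2}\le R^LW.$$
Since $\Lambda_k\ge R^L$, condition (15) holds with $\kappa=R^LW$. Theorem 2 completes the proof. ∎

## Appendix E. Proof of Theorem 3(ii)

Auxiliary symbols in this appendix are local to it. Alternating the signs of the state, inputs and measurements replaces $A$ by $-A$, so assume $A>1$.

### E.1 Choice of the data

For $\theta>1$, let
$$\Gamma_\theta=\sum_{l\ge0}\eta_l\theta^{-2l}.$$
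If $l$ is the first index with $\eta_l=1$, then $\Gamma_A\ge A^{-2l}$. Since $pA^2<1$, there is $\delta>0$ with $E\,\Gamma_A^{-1-\delta}<\infty$. Put $\mu=E\,\Gamma_A^{-1}$.

Because $A^2-1<A^2\ln A^2$, we can fix $\lambda>0$ and $\rho>1$ such that
$$A^2-1<\lambda\mu,\qquad \rho^2\lambda\mu<A^2\ln A^2.\tag{E.1}$$

For small $z>0$, take
$$W=1,\quad R^L=1-z,\quad R^R=\frac z{A^2},\quad Q=z-\frac{A^2}{1/z+1/R^L+1/R^R}>0.$$
Then $Z=z$ by (D.1). Put
$$F=(1-z)A,\quad g=F^2-1,\quad h=z(1-z),\quad \Theta=\frac{h^2A^2}{R^R+h},\quad V=\frac\lambda\Theta.$$
As $z\to0$, we have $F\uparrow A$ and $V\to\infty$. All constants in $O(\cdot)$ below are independent of $z$.

Every strategy can be written as
$$u_k^R=-\frac{hA}{R^R+h}\,m_k,\qquad u_k^L=v_k-z(Ax_k+u_k^R),$$
where $m_k$ is $\mathcal Y_k$-measurable and $v_k$ is $\mathcal F_k$-measurable. The plant becomes
$$x_{k+1}=Fx_k+v_k+(1-z)u_k^R+\omega_k.\tag{E.2}$$
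Completing the square first in $u^L_k$ and then in $u^R_k$ gives
$$E\ell_k+zEx_{k+1}^2-zEx_k^2=z+Ev_k^2+\Theta E(x_k-m_k)^2.\tag{E.3}$$

### E.2 A lower bound for linear strategies

We show that, uniformly over linear strategies,
$$J\ge z+g-O(V^{-1/2}).\tag{E.4}$$

*A potential function.* By (E.1) and monotone convergence, there are $\theta\in(1,A)$ and $\bar f<\infty$ such that $f(t)=\min(\lambda/t,\bar f)$ satisfies $Ef(\Gamma_\theta)\ge A^2-1$. For the Markov chain $t_{j+1}=t_j/\theta^2+\eta_{j+1}$, define
$$w(t)=\sum_{j\ge0}\big(E[f(t_j)|t_0=t]-E[f(t_j)|t_0=0]\big).$$
The variable $t_j$ equals $t\theta^{-2j}$ plus a nonnegative term that does not depend on $t$. Also $|f'(t)|\le\min(\bar f^2/\lambda,\lambda/t^2)$ almost everywhere. So the series converges, and $w$ is nonpositive and nonincreasing. Summing two geometric series gives
$$|w(t)-w(t')|\le\beta\,|\ln(t/t')|,\qquad \beta=\frac{2\bar f}{1-\theta^{-2}}.\tag{E.5}$$
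Telescoping gives
$$f(t)+E\,w(t/\theta^2+\eta_1)-w(t)=Ef(\Gamma_\theta)\ge g.\tag{E.6}$$

Put $s_c=V^{1/4}$ and
$$U(s)=g\min(s,s_c)+w\big(V/\max(s,s_c)\big).$$
This function is bounded and nondecreasing. By (E.5),
$$U(s)\le g\min(s,s_c)+w(V/s_c)+\beta(s/s_c-1)_+.\tag{E.7}$$

*One step of a linear strategy.* Given the channel history, all variables are jointly Gaussian. Thus $s=\mathrm{Var}(x_k|\mathcal Y_k)$ is $\mathcal E_k$-measurable. Put
$$\nu=E[v_k^2|\mathcal E_k],\qquad T=(F\sqrt s-\sqrt\nu)_+^2.$$
By (E.2), $\mathrm{Var}(x_{k+1}|\mathcal Y_k)\ge T+1$. Gaussian conditioning then gives
$$\mathrm{Var}(x_{k+1}|\mathcal Y_{k+1})\ge s^+:=\Big(\frac1{T+1}+\frac{\eta_{k+1}}V\Big)^{-1}.$$
Note that $\min(s^+,s_c)\ge\min(T+1,s_c)-V^{-1/2}$. We claim that, for all small $z$,
$$\nu+\Theta s+E[U(s^+)|\mathcal E_k]-U(s)\ge g-gV^{-1/2}.\tag{E.8}$$
Let $\alpha=(A-\theta)/2$, so that $F-\alpha\ge\theta$ for small $z$.

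*Case 1: $T+1\le s_c$.* We have
$$U(s^+)\ge g(T+1)+w(V/s_c)-gV^{-1/2}.$$
Once $s_c\ge\beta/g$, (E.7) gives $U(s)\le gs+w(V/s_c)$. By the Cauchy–Schwarz inequality,
$$F^2s\le(\sqrt\nu+\sqrt T)^2\le(1+1/g)(\nu+gT).$$
That is, $\nu+gT\ge gs$. These three bounds give (E.8).

In the other two cases $T+1>s_c$. Hence $s\ge(s_c-1)/F^2$, which tends to infinity as $z\to0$.

*Case 2: $T+1>s_c$ and $\nu>\alpha^2s$.* By (E.7),
$$U(s)-U(s^+)\le\beta s/s_c+gV^{-1/2}.$$
For small $z$ we have $(\alpha^2-\beta/s_c)s\ge g$, and (E.8) follows.

*Case 3: $T+1>s_c$ and $\nu\le\alpha^2s$.* Now $T\ge\theta^2s$. With $t=V/s$, this gives
$$U(s^+)\ge gs_c+w(t/\theta^2+\eta_{k+1})-gV^{-1/2}.$$
We also have $U(s)\le gs_c+w(t)$. For $s\ge s_c$ this is an equality. For $s<s_c$ it follows from (E.5), since $s\ge\beta/g$ implies $\beta\ln(s_c/s)\le g(s_c-s)$. Finally, $\Theta s=\lambda/t\ge f(t)$. Hence (E.6) gives (E.8).

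*Summation.* We have $E(x_k-m_k)^2\ge Es$. Combine (E.3) with (E.8), use the monotonicity of $U$, and sum over $k$. The terms in $U$ telescope and are bounded. If $J<\infty$, then $Ex_{N+1}^2$ is bounded along a subsequence, because $Q>0$. This proves (E.4).

### E.3 A better nonlinear strategy

*Constants.* Let $\bar\Phi$ be the standard normal tail function. Fix $c>0$ with $(1-3c)\rho>1$. For $\tau\ge1$, put $\varepsilon=\bar\Phi(\tau)$ and
$$\psi(t)=\min\Big\{\varepsilon,\ \bar\Phi\big((1-3c)\sqrt{t_+}\big)+\varepsilon\bar\Phi\big(c\sqrt{t_+}\big)\Big\}.$$
This function is continuous and nonincreasing, and it decays exponentially.

Use the bound $\psi\le\varepsilon$ up to $\rho^2\tau^2$, and $\bar\Phi(x)\le e^{-x^2/2}$ beyond that point. Since $\varepsilon$ is of order $\tau^{-1}e^{-\tau^2/2}$, we obtain
$$\int_0^\infty\psi(t-1)\,dt\le(\rho^2+o(1))\tau^2\varepsilon\qquad(\tau\to\infty).$$
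By (E.1), we can now fix $\tau$ so large that
$$\frac{\lambda\mu}{\ln A^2}\int_0^\infty\psi(t-1)\,dt<A^2\tau^2\varepsilon.\tag{E.9}$$

For $\varphi>0$, define
$$\Omega(F,\varphi)=\lambda\,E\sum_{j\in\mathbb Z}\varphi F^{2j}\,\psi(\varphi F^{2j}\Gamma_F-1).$$
The average of $\Omega(A,\varphi)$ over $\ln\varphi\in[0,\ln A^2]$ is the left side of (E.9). So we can fix $\varphi$ with $\Omega(A,\varphi)<A^2\tau^2\varepsilon$.

The sum inside the expectation is continuous in $F$. For $F\le A$ near $A$, comparison with an integral bounds it by a constant times $1/\Gamma_A$. By dominated convergence, there is $c_0>0$ such that, for small $z$,
$$F^2\tau^2\varepsilon-\Omega(F,\varphi)\ge c_0.\tag{E.10}$$

Put
$$\sigma^2=F^2/g,\qquad q=\tau\sigma,\qquad \pi_j=q^2F^{2j}/V.$$
The quantity $\ln(\varphi V/q^2)/\ln F^2$ is continuous in $z$ and tends to infinity as $z\to0$. Restrict $z$ to a sequence tending to zero along which this quantity is an integer. Then
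$$\lambda\sum_{j\ge0}\pi_jE\psi(\pi_j\Gamma_F-1)\le\Omega(F,\varphi).\tag{E.11}$$
Let $M$ be the least integer with $\pi_{M-1}\ge V^{2/\delta}$. Then $M=O(\ln V)$ and $F^{-M}=O(V^{-1/2})$.

*The local controller.* Divide time into slots, writing $k=iM+j$ with $0\le j<M$. Define
$$\chi_0=x_0-\bar x_0,\qquad \chi_{k+1}=F\chi_k+v_k+\omega_k.$$
By (E.2), the remote controller knows $x_k-\chi_k$.

The local controller can recover the past disturbances. It computes the stationary Gaussian process
$$a_0=\sigma\chi_0/\sqrt{\bar P_0},\qquad a_{k+1}=a_k/F+\omega_k,$$
whose variance is $\sigma^2$. It sets $b_i=\mathbf 1\{a_{iM}>q\}$, so that $\Pr(b_i=1)=\varepsilon$, and forms
$$e_k=a_k+(\chi_0-a_0)F^{-k}-q\sum_{l\le i}b_lF^{-(k-lM)}.$$
The process $e_k$ is independent of the channel and has uniformly bounded fourth moments.

Let $\hat b_{i,j}\in\{0,1\}$ be the $\mathcal Y_k$-measurable decision about $b_i$ that is defined below. The local control is
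$$v_k=-\frac gF\,e_k-\mathbf 1\{j=M-1\}\,qF^M(b_i-\hat b_{i,M-1}).\tag{E.12}$$
Since $F-g/F=1/F$, induction on $k$ gives
$$\chi_k=e_k+qb_iF^j+q\sum_{l<i}\hat b_{l,M-1}F^{k-lM}.\tag{E.13}$$

*The remote controller.* It knows the last sum in (E.13). From a packet received at time $iM+l$ it therefore obtains
$$o_l=qb_iF^l+e_{iM+l}+n_{iM+l}.$$
Put $S^2=\sum_{l\le j}\eta_{iM+l}\pi_l$. If $\psi(S^2)=\varepsilon$, it sets $\hat b_{i,j}=0$. Otherwise $S>1$, and it sets $\hat b_{i,j}=1$ exactly when
$$\frac1{S\sqrt V}\sum_{l\le j}\eta_{iM+l}\sqrt{\pi_l}\,o_l>(1-2c)S.\tag{E.14}$$
It takes $m_k$ to be the known part of $x_k$ plus $q\hat b_{i,j}F^j$. Thus
$$x_k-m_k=e_k+qF^j(b_i-\hat b_{i,j}).\tag{E.15}$$

*The error probability.* Given the channel history, the left side of (E.14) equals $b_iS+\Delta_1+\Delta_2$. The term $\Delta_1$ comes from the measurement noise. It is standard normal and independent of $b_i$. The term $\Delta_2$ comes from $e$.

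The weights $\eta_{iM+l}\sqrt{\pi_l}/S$ sum to at most $F/(F-1)$. So the conditional fourth moment of $\Delta_2$ is $O(V^{-2})$.

Unless $|\Delta_2|>cS$, a false alarm requires $\Delta_1>(1-3c)S$ and a miss requires $\Delta_1\le-cS$. By Markov's inequality,
$$\Pr(\hat b_{i,j}\ne b_i\,|\,\mathcal E_k)\le\psi(S^2)+O(V^{-2})\,S^{-4}\mathbf 1\{S>1\}.$$

Extend the sum defining $S^2/\pi_j$ to negative $l$, using independent copies of $\eta$. This gives a variable $\Gamma$ with the law of $\Gamma_F$. For small $z$,
$$\pi_j\Gamma\le S^2+\pi_0/g\le S^2+1.$$
In particular, $\pi_jS^{-4}\le2/\Gamma$ when $S>1$. Therefore
$$\pi_j\Pr(\hat b_{i,j}\ne b_i)\le\pi_jE\psi(\pi_j\Gamma_F-1)+O(V^{-2}).\tag{E.16}$$

We have $\psi(t-1)=O(t^{-1-\delta})$ for $t>0$, and $\Gamma_F\ge\Gamma_A$. By the choice of $M$, the right side of (E.16) is $O(V^{-2})$ for $j=M-1$. The last term of (E.12) thus has second moment
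$$F^2V\pi_{M-1}\Pr(\hat b_{i,M-1}\ne b_i)=O(1/V).\tag{E.17}$$

*The cost of a slot.* Fix $i\ge1$. We have $\Theta q^2F^{2j}=\lambda\pi_j$ and $\Theta Ee_k^2=O(1/V)$. Equations (E.11), (E.15) and (E.16), with the Cauchy–Schwarz inequality for the cross terms, give
$$\sum_{j=0}^{M-1}\Theta E(x_k-m_k)^2\le\Omega(F,\varphi)+O(MV^{-1/2}).\tag{E.18}$$

Next, $e_k=a_k-qb_iF^{-j}+O(F^{-M})$ in $L^2$. Also
$$E[a_kb_i]=F^{-j}E[a_{iM}b_i]\ge F^{-j}q\varepsilon.$$
It follows that $Ee_k^2\le\sigma^2-q^2\varepsilon F^{-2j}+O(V^{-1/2})$. Using (E.17), $(g/F)^2\sigma^2=g$ and $\sum_{j\ge0}F^{-2j}=F^2/g$, we get
$$\sum_{j=0}^{M-1}Ev_k^2\le Mg-F^2\tau^2\varepsilon+O(MV^{-1/2}).\tag{E.19}$$

Sum (E.3) and discard the nonnegative terminal term. By (E.10), (E.18) and (E.19), this strategy has
$$J\le z+g-\frac{c_0}M+O(V^{-1/2}).$$
Since $M=O(\ln V)$, this is strictly below the bound (E.4) for all sufficiently small $z$ in the chosen sequence. ∎

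## Appendix F. Proof of Theorem 4

*Part (a).* Suppose $(\sqrt p\,A,B^L)$ is not stabilizable. Then there is a complex vector $q\ne0$ with $q^*A=\lambda q^*$, $q^*B^L=0$ and $p|\lambda|^2\ge1$. When $\eta_{k+1}=0$ we have $\tilde x_{k+1}=s_{k+1}$. Hence every strategy satisfies
$$E|q^*\tilde x_{k+1}|^2\ge pE|q^*s_{k+1}|^2\ge E|q^*\tilde x_k|^2+p\,q^*Wq.$$
Thus $E|x_k|^2\to\infty$ and $J=\infty$.

Suppose instead that $A_G=A-B^LG$ is such that $\sqrt p\,A_G$ has spectral radius below one. Let $X>0$ solve
$$X=Q+G'R^LG+A_G'(Z+I+pX)A_G.$$
Choose $\kappa>0$ with $\kappa(B^L)'W^{-1}B^L\le R^L$, and set
$$v_0=\min\big\{\kappa\|X\|^{-1},\ \|X\|^{-1/2}\|W^{-1}\|^{-1}\big\}.$$

Let $V\le v_0I$. For a horizon $N$ and terminal weight $Z$, take a solution from Lemma 1(a). When $\eta_{k+1}=1$,
$$I-L_{k+1}=V(\Sigma_{k+1}^-+V)^{-1},$$
and this matrix has norm at most $v_0\|W^{-1}\|$.

If $P_{k+1}\le X$, then (7) gives $\Psi_k\le Z+I+pX$. Taking $v=-Gx$ in (A.2) then gives $P_k\le X$. By backward induction, this bound holds for all $k$. When $\eta_k=1$, we have $\Sigma_k\le V$, so $P_k\le X\le\kappa\Sigma_k^{-1}$. Thus (15) holds.

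For each fixed time and channel history, these solutions are bounded uniformly in $N$. A diagonal subsequence converges at all times and histories. Each of (5)–(9) is continuous in finitely many of the unknowns. The limit is therefore an infinite horizon solution, and it satisfies (15) and $P_k\le X$. Its $\gamma_k$ are bounded. Theorem 2 proves the assertion.

*Part (b).* Let $|a|\le1$. Change the state coordinates and rescale the cost so that
$$W=B^L(R^L)^{-1}(B^L)'=I.$$
With $c=(I+\Psi)^{-1}$, the constant versions of (6) and (9) are
$$\Sigma^-=a^2c\Sigma c+I,\qquad P=Q-Z+a^2(I-c).\tag{F.1}$$
Since $\Psi\ge Z>0$, we have $\|c\|\le c_1:=(1+\lambda_{\min}(Z))^{-1}<1$.

Given $(\Sigma^-,P)$, compute $\Sigma$ and $\Psi$ from (5) and (7), and then evaluate the right sides of (F.1). This is a continuous map of the compact convex set
$$\{I\le\Sigma^-\le(1-c_1^2)^{-1}I,\quad 0\le P\le I\}$$
into itself. The lower bound on $P$ was shown after (A.2), and the upper bound follows from $Z\ge Q$. Brouwer's theorem gives a constant solution.

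This solution satisfies $\Sigma\le\Sigma^-\le c\Sigma c+I$. Iterating the inequality yields
$$\Sigma\le(I-c^2)^{-1}\le(I-c)^{-1}.$$
Therefore $P\le I-c\le\Sigma^{-1}$. The normalization also gives $(B^L)'B^L\le R^L$. So (15) holds with $\kappa=1$, and Theorem 2 applies.

Now let $|a|>1$. Take $B^L=W=I$, and let $B^R=C'$ be the first unit vector. Take $R^R$ and $V$ from Appendix E with $p=0$. Let $Q$ and $R^L$ be the scalars chosen there, multiplied by $I$.

The other coordinates are then ordinary regulator problems for the local controller. Completing their squares adds to (E.3) a constant, telescoping terms and nonnegative terms. The nonnegative terms vanish under the usual state feedback.

The lower bound of Section E.2 uses only that the variables are Gaussian given the channel history. It therefore remains valid for the first coordinate when a linear strategy also uses the others. Applying the strategy of Section E.3 to the first coordinate, and state feedback to the rest, gives the same strict improvement. ∎
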